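\documentclass[12pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\usepackage{enumitem}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal G}
\setlist[enumerate]{label=\textnormal{(\roman*)}}

\begin{document}

\title[A Memory-Induced Phase in Elephant Networks]
{A Memory-Induced Phase in Spread-Out Elephant Galves--L\"ocherbach Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Elephant-reinforced Galves--L\"ocherbach network on $\Z^d$ with
memory parameter $p<1$, a bounded firing rate that vanishes below a threshold,
and a large number $K$ of neighbours. Finitely many neurons are excited
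initially. When inhibition dominates, the synaptic amplitude needed for some
neuron to spike forever is $(\gamma+o(1))/\log K$, with $\gamma$ independent of
$p$. For neurons without leak and $d\geq2$, the amplitude needed for infinitely
many spikes in total is $(\gamma_p+o(1))/\log K$. The constant $\gamma_p$ is
explicit, and $\gamma_p<\gamma$ exactly when $p>1/2$. Between the two values,
activity can spread to infinity although every neuron spikes finitely often. In
the balanced case, with $p\neq3/4$, the corresponding amplitudes are of orders
$K^{-1/2}$ and $K^{-\max\{1/2,\,2p-1\}}$. For $d=1$ the two critical amplitudes
agree to this precision.
\end{abstract}

\maketitle

\section{Introduction}

A memory that fades at every site may still decide the fate of an infinite
system, because a spreading process keeps meeting sites that have had no time to
forget. We show that this happens in a network of spiking neurons with
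reinforced synapses, and we locate the resulting transitions.

In the Galves--L\"ocherbach model \cite{GL}, a neuron spikes at a rate determined
by its membrane potential, is then reset, and sends an input to its neighbours.
Papageorgiou \cite{Pap} proposed to draw the sign of each input by the rule of
the Elephant random walk \cite{ST}: the receiving neuron recalls one of its
earlier signs and repeats it with probability $p$. He proved non-explosion and
first-moment identities for the full process. His contraction and Replica Mean
Field results concern prescribed reinforcement environments. A finite variant,
with the memory placed in the firing threshold, is studied in \cite{NPS}, where
simulations indicate that memory affects extinction. Neither work determines
whether reinforcement changes the phase diagram of an infinite network.

There is a reason to expect that it does not. For $p<1$ the mean of the first $n$
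Elephant steps tends to zero. The transition of the walk at $p=3/4$
\cite{BB,Bercu,CGS} concerns only the fluctuations of this mean. A neuron that
has received many inputs therefore sees almost fair signs.

A phase transition for an infinite Galves--L\"ocherbach system was established
by Ferrari, Galves, Grigorescu and L\"ocherbach \cite{FGGL}. Their network lives
on $\Z$, is purely excitatory and has no reinforcement, and their proof uses
additivity and duality. These tools are not available in the presence of
inhibition. We work instead on $\Z^d$ with a large number $K$ of neighbours, as
was done for the contact process in \cite{BDS}. The firing rate is bounded and
vanishes exactly when the potential is at most $1$. An excitatory input has size
$w$ and an inhibitory input has size $bw$. We treat the inhibition-dominated
regime $b>1$ and the balanced regime $b=1$, both classical in neuroscience
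\cite{Brunel,VS}. Starting from finitely many excited neurons, we say that the
network \emph{survives} if it can produce infinitely many spikes, and that it
\emph{persists} if a single neuron can do so.

Our main result concerns $b>1$ and $w=J/\log K$, with $J$ fixed and $K$ large.
Let $\gamma$ be the positive solution of $e^\gamma+e^{-b\gamma}=2$. For every
$p<1$, every dimension and every leak rate, the network persists if $J>\gamma$
and does not persist if $J<\gamma$. Survival is governed by a second explicit
constant $\gamma_p$, which is strictly smaller than $\gamma$ for every $p>1/2$
and equal to $\gamma$ otherwise. The network dies out if $J<\gamma_p$. If
$\gamma_p<J<\gamma$, it dies out when $d=1$, whereas for $d\geq2$ and no leak it
survives. Thus an arbitrarily weak tendency to repeat past signs creates a phase
in which activity escapes to infinity and leaves every neuron silent behind it.

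In the balanced regime, with $p\neq3/4$, persistence begins at the scale
$w\asymp K^{-1/2}$. For $d\geq2$ and no leak, survival begins at
$w\asymp K^{-\max\{1/2,2p-1\}}$. The superdiffusive transition of the Elephant
walk therefore reappears as a separation between the two critical scales.

Survival without persistence occurs for the contact process on trees \cite{Pem},
but not on $\Z^d$ \cite{BG}. On lattices it is known from epidemic models in
which the first infection of a site has a rate of its own \cite{DS,GCR,Stacey}.
The picture of a front feeding on fresh sites comes from that literature. Here
the signs are symmetric at every age, and the advantage of a fresh neuron lies in
its fluctuations. When $b>1$ this advantage is lost after a number of inputs of
order $\log K$, so additional input can switch a neuron off. We overcome this by
a geometric argument: if activity stopped, many neurons along its boundary would
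have received just the right number of inputs to fire.

The paper is organized as follows. Section~\ref{sec:model} defines the model, and
Section~\ref{sec:moments} contains the estimates for a single neuron.
Sections~\ref{sec:extinction}, \ref{sec:persistence} and \ref{sec:propagation}
treat extinction, persistence and the intermediate phase. The results are
assembled in Theorems~\ref{thm:inhibited} and~\ref{thm:balanced}.

\begin{remark}
All results concern the full process, with no frozen environment and no
mean-field hypothesis. Survival in the intermediate phase is proved only for
neurons without leak. The extinction and persistence results hold for every leak
rate.
\end{remark}

\section{The spread-out Elephant--Galves--L\"ocherbach model}
\label{sec:model}

Neurons are indexed by $\Z^d$. Let $|\cdot|$ be the Euclidean norm, and put
\[
\mathcal N_k:=\{j\in\Z^d:0<|j-k|\leq R\},\qquad K:=|\mathcal N_k|.
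\]
Fix $p\in[0,1)$, $b\geq1$ and a leak rate $a\geq0$. The rate function
$\phi:\mathbb R_+\to\mathbb R_+$ is bounded, Lipschitz and nondecreasing, and
$\phi(x)=0$ if and only if $x\leq1$. For an amplitude $w>0$, write
\[
q:=1-p,\qquad \alpha:=2p-1,\qquad m:=1/w,\qquad \bar\phi:=\sup\phi .
\]

Neuron $j$ has a potential $X^j_t\geq0$, an input counter $N^j_t$ and a signed
counter $S^j_t$. Between spikes, $\frac{d}{dt}X^j_t=-aX^j_t$. Neuron $k$ spikes
at rate $\phi(X^k_{t-})$, and $X^k$ is then reset to $0$. Each $j\in\mathcal N_k$
independently draws a sign $\eps$, equal to $+1$ with probability
$\frac12+\frac{\alpha S^j}{2N^j}$, where $0/0:=0$. Its counters become
$(N^j+1,S^j+\eps)$. Its potential becomes $X^j+w$ if $\eps=+1$ and $(X^j-bw)_+$
otherwise.

We always take $N_0=S_0=0$ and a deterministic $X_0$ of finite support. The
neurons with $X^j_0>0$ are called \emph{seeds}. This is the model of \cite{Pap}:
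its summability assumptions hold once we enumerate the neurons and multiply the
$i$-th potential by $2^i$. Only finitely many spikes occur in bounded time, since
each spike makes at most $K$ potentials positive and $\phi$ is bounded.

Let $\sigma_j\leq\infty$ be the total number of spikes of neuron $j$. The network
\emph{survives} if $\P(\sum_j\sigma_j=\infty)>0$ for some $X_0$, and \emph{dies
out} otherwise. It \emph{persists} if $\P(\sigma_j=\infty)>0$ for some $X_0$ and
some $j$.

The constants $c,C\in(0,\infty)$ may change from line to line. They may depend on
$d,p,b,a,\phi$ and on parameters declared fixed, but never on $R$ or $m$.

\subsection{Construction from independent Elephant walks}

We draw all signs in advance, in the manner of \cite{DF}. Given independent
uniform variables $(U_n)_{n\geq1}$ on $[0,1]$, with natural filtration $(\G_n)$,
define
\[
\eps_n=+1\iff U_n\leq\tfrac12+\tfrac\alpha2\bar W_{n-1},\qquad
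W_n:=\sum_{i\leq n}\eps_i,\qquad \bar W_n:=\frac{W_n}n,
\]
where $\eps_n\in\{-1,+1\}$ and $\bar W_0:=0$. Then $W$ is a symmetric Elephant
random walk. If $\alpha\geq0$, each $\eps_n$ is a nonincreasing function of
$(U_i)$. The cumulative input, in units of $w$, is
\[
Z_n:=\frac{1+b}2W_n-\frac{b-1}2n .
\]
Its steps are $1$ and $-b$.

Each neuron $j$ receives an independent copy of these objects, marked by a
superscript $j$, and uses $\eps^j_n$ for its $n$-th input. It also receives an
independent Poisson clock of rate $\bar\phi$, whose rings carry uniform marks. It
spikes at a ring if the mark is at most $\phi(X^j_{t-})/\bar\phi$. This constructs
the process. We write $\mathcal F_t$ for the $\sigma$-field generated by the
marked rings up to time $t$ and the uniform variables used by then.

An integer interval $(k,n]$ is a \emph{climb} if $Z_n-Z_k>m$. Every climb has
length greater than $m$. For $x\geq0$, let $F(x)$ be the maximal number of
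disjoint climbs in $(0,x]$. Define $F^\circ(x)$ in the same way, using only
climbs whose right endpoint exceeds $m^2$.

\begin{lemma}
\label{lem:climbs}
To the spikes of neuron $j$, other than the first spike of a seed, one can assign
disjoint climbs of $Z^j$. The right endpoint of each climb is the value of $N^j$
at the corresponding spike.
\end{lemma}

\begin{proof}
Let $n$ be the value of $N^j$ at the spike. Consider the last earlier event (time
zero, a spike of $j$, or an input) after which $X^j=0$, and let $k$ be the value
of $N^j$ just after it. No truncation has occurred since, and the leak only lowers
the potential. Hence $1<w(Z^j_n-Z^j_k)$. The climbs are disjoint because $k$ is at
least the value of $N^j$ at the preceding spike.
\end{proof}

\section{Exponential moments of the reinforced input}
\label{sec:moments}

Put $H:=\max\{1/2,\alpha\}$ if $p\neq3/4$. For $p=3/4$ we use the auxiliary value
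$H:=2/3$. For $0<\delta\leq1$, let
\[
T_\delta:=\min\{n\geq1:|\bar W_k|\leq\delta\text{ for all }k\geq n\}.
\]

\begin{lemma}
\label{lem:mgf}
For $h\geq0$ and $n\geq0$, we have $\E e^{hW_n}\leq\exp(Cnh^{1/H})$. Moreover,
with $c_\delta:=c\,\delta^{1/(1-H)}$,
\begin{equation}
\P(T_\delta>n)\leq Cc_\delta^{-1}e^{-c_\delta n}.
\label{eq:T}
\end{equation}
\end{lemma}

\begin{proof}
For $j\geq2$, the inequality $1+u\leq e^u$ gives
\[
\E\bigl[e^{tW_j}\mid\G_{j-1}\bigr]
\leq\cosh t\cdot\exp\Bigl(\Bigl(t+\frac{\alpha\tanh t}{j-1}\Bigr)W_{j-1}\Bigr).
\]
Define $t_n:=h$ and $t_{j-1}:=t_j+\frac{\alpha}{j-1}\tanh t_j\geq0$. Iterating,
we obtain for $1\leq k\leq n$
\begin{equation}
\E\bigl[e^{hW_n}\mid\G_k\bigr]\leq e^{t_kW_k}\prod_{j=k+1}^n\cosh t_j,
\qquad
\E e^{hW_n}\leq\prod_{j=1}^n\cosh t_j .
\label{eq:tilt}
\end{equation}
If $\alpha\leq0$, then $t_j\leq h$ and
$\E e^{hW_n}\leq(\cosh h)^n\leq e^{nh^2/2}$. If $\alpha>0$, then
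$t_j\leq h\prod_{i=j}^{n-1}(1+\alpha/i)\leq3h(n/j)^\alpha$. Since
$\log\cosh t\leq\min\{t,t^2\}$,
\[
\log\E e^{hW_n}\leq n\int_0^1\min\{3hu^{-\alpha},9h^2u^{-2\alpha}\}\,du .
\]
For $\alpha<1/2$ the integral is at most $Ch^2$. Otherwise we replace $\alpha$ by
$H\in(1/2,1)$, integrate over $(0,\infty)$ and substitute $u=h^{1/H}s$, which
gives $Ch^{1/H}$. Chernoff's bound yields
$\P(|\bar W_k|>\delta)\leq2e^{-c_\delta k}$, and summing over $k\geq n$ gives
\eqref{eq:T}.
\end{proof}

A climb can begin at any age. The next lemma shows that starting late brings no
advantage.

\begin{lemma}
\label{lem:window}
Let $h\geq0$ and $0\leq k<n$. Then
\[
\E e^{h(W_n-W_k)}\leq
\begin{cases}
\E e^{hW_{n-k}},&\alpha\geq0,\\
e^{h/2}(\cosh h)^{n-k},&\alpha\leq0 .
\end{cases}
\]
\end{lemma}

\begin{proof}
Suppose that $\alpha\geq0$. For a finite set $A$ of indices, write
$\eps_A:=\prod_{i\in A}\eps_i$. For a polynomial $f$, put
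$f_\pm(s):=\frac12(f(s+1)\pm f(s-1))$. For $j\geq1$,
\begin{align*}
\E[f(W_{j+1})\mid\G_j]&=f_+(W_j)+\alpha\bar W_jf_-(W_j),\\
\E[\eps_{j+1}f(W_{j+1})\mid\G_j]&=f_-(W_j)+\alpha\bar W_jf_+(W_j).
\end{align*}
Both operations preserve polynomials with nonnegative coefficients. Hence, if
$A\subset(j,\infty)$, then $\E[\eps_A\mid\G_j]$ is such a polynomial in $W_j$.
Taking $j=1$ shows that $\E\eps_A\geq0$ for every finite $A$.

Now let $j,j+1\notin A$. Split $A$ into its parts $A'$ below $j$ and $A''$ above
$j+1$, and write $\E[\eps_{A''}\mid\G_{j+1}]=g(W_{j+1})$. If
$\eps_j\neq\eps_{j+1}$, then $W_{j+1}=W_{j-1}$. Therefore, for $j\geq2$,
\begin{align*}
\E[\eps_A(\eps_j-\eps_{j+1})]
&=\E\bigl[\eps_{A'}\,g(W_{j-1})\,\E[\eps_j-\eps_{j+1}\mid\G_{j-1}]\bigr]\\
&=\frac{\alpha(1-\alpha)}{j(j-1)}\,\E\bigl[\eps_{A'}\,g(W_{j-1})W_{j-1}\bigr].
\end{align*}
This is a nonnegative combination of terms $\E\eps_B$, so it is nonnegative. For
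$j=1$ the left-hand side is zero. Lowering the elements of $A+k$ by one unit at a
time, starting with the smallest, we get $\E\eps_{A+k}\leq\E\eps_A$. It remains to
expand the product of the factors $e^{h\eps_i}=\cosh h+\eps_i\sinh h$.

Suppose next that $\alpha\leq0$. The case $k=0$ was treated in
Lemma~\ref{lem:mgf}, so let $k\geq1$ and put $u_j:=h-t_j\in[0,h]$. By
\eqref{eq:tilt} and the symmetry of $W_k$,
\[
\E e^{h(W_n-W_k)}\leq e^{ku_k^2/2}\prod_{j=k+1}^n\cosh t_j .
\]
For $j>k$ we have $0\leq k(u_{j-1}-u_j)\leq\tanh t_j\leq1$. By convexity of
$\log\cosh$,
\begin{align*}
\sum_{j=k+1}^n\log\frac{\cosh h}{\cosh t_j}
&\geq\sum_{j=k+1}^nu_j\tanh t_j\geq k\sum_{j=k+1}^nu_j(u_{j-1}-u_j)\\
&=\frac k2u_k^2-\frac k2\sum_{j=k+1}^n(u_{j-1}-u_j)^2\geq\frac k2u_k^2-\frac h2 .
\end{align*}
The two displays give the claim.
\end{proof}

For $b>1$, let $\gamma$ be the positive solution of $e^\gamma+e^{-b\gamma}=2$. If
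$p\leq1/2$, set $\gamma_p:=\gamma$. If $p>1/2$, put, for $\lambda>0$,
\begin{equation}
z(\lambda):=\frac1{\alpha(x-y)}\int_0^1s^{q/\alpha}
\Bigl(\frac{x-y}{x-ys}\Bigr)^{2p/\alpha}ds,
\qquad x:=e^\lambda,\quad y:=e^{-b\lambda},
\label{eq:z}
\end{equation}
and define $\gamma_p$ by $z(\gamma_p)=1$. The quantity $-\log z$ is the limiting
cumulant generating function of $Z_n$. For the Elephant walk this function is
known \cite{Fra,Gon}. We include a short derivation by the method of \cite{FDP}.

\begin{proposition}
\label{prop:gamma}
Let $b>1$.
\begin{enumerate}
\item If $p>1/2$, the equation $z(\lambda)=1$ has a unique positive solution
$\gamma_p$, and $\gamma_p<\gamma$.
\item If $0<\theta<\gamma_p$, then $\sup_{k<n}\E e^{\theta(Z_n-Z_k)}<\infty$.
\item If $p\geq1/2$ and $\theta>\gamma_p$, there are $\zeta>0$ and integers
$n_*=n_*(m)\leq Cm$ such that, for large $m$,
\[
\P\bigl(Z_{n_*}>(1+b\zeta)m\bigr)\geq e^{-\theta m}.
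\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $p>1/2$ and $M_n:=\E e^{\lambda Z_n}$. Consider the operator
\[
\mathcal D:=x(px+qy)\partial_x+y(qx+py)\partial_y .
\]
Applied to $x^iy^j$, it gives $i+j$ times the expected monomial after one more
step of a walk that has made $i$ positive and $j$ negative steps. Thus
$\mathcal D^n(x+y)=2\,n!\,M_{n+1}$. It follows that $2\sum_{n\geq0}M_{n+1}t^n$ is
the Taylor series of $f+g$, where
\[
f'=f(pf+qg),\qquad g'=g(qf+pg),\qquad f(0)=x,\quad g(0)=y .
\]
Since $(f-g)'=p(f-g)(f+g)$ and $(\log fg)'=f+g$, the quantity $(f-g)(fg)^{-p}$ is
constant. With $u:=g/f$ and $u_0:=y/x$, we obtain
\[
f=x\Bigl(\frac{1-u}{1-u_0}\Bigr)^{1/\alpha}\Bigl(\frac{u_0}u\Bigr)^{p/\alpha},
\qquad u'=-\alpha u(1-u)f .
\]
The solution blows up when $u$ reaches $0$. This happens at time
$\int_0^{u_0}du/(\alpha u(1-u)f)$, which equals $z=z(\lambda)$ by the substitution
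$u=u_0s$. As $t\uparrow z$ we have $(1/f)'=-(p+qu)\to-p$, so
$f+g\sim1/(p(z-t))$.

By Pringsheim's theorem, the series has radius of convergence $z$. Karamata's
Tauberian theorem \cite[XIII.5]{Feller} gives $\sum_{k\leq n}M_kz^k\sim c'n$ for
some $c'>0$. Hence $M_nz^n\leq Cn$. Also, for each $\epsilon>0$ and all large $n$,
some $k\in[n,(1+\epsilon)n]$ satisfies $M_kz^k\geq c'/2$. Since
$|\log(M_{n+1}/M_n)|\leq b\lambda$, we conclude that
\[
\Lambda(\lambda):=\lim_{n\to\infty}\frac1n\log M_n=-\log z(\lambda).
\]

The function $\Lambda$ is convex, smooth on $(0,\infty)$, and $\Lambda(0+)=0$. By
Lemma~\ref{lem:mgf}, $\Lambda(\lambda)\leq-\frac{b-1}2\lambda+C\lambda^{1/H}$,
which is negative for small $\lambda>0$. On the other hand,
\[
(f+g)'=\tfrac12(f+g)^2+\tfrac\alpha2(f-g)^2>\tfrac12(f+g)^2 .
\]
Therefore $z<2/(x+y)$, and in particular $\Lambda(\gamma)>0$. This proves (i). It
also shows that $\Lambda<0$ on $(0,\gamma_p)$ and that
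$\mu:=\Lambda'(\gamma_p)>0$. These two facts hold for $p=1/2$ as well, with
$\Lambda=\log\frac{x+y}2$.

Part (ii) now follows from Lemma~\ref{lem:window} with $h=\theta(1+b)/2$. For
(iii), tilt the law of $Z_n$ by $e^{\gamma_pZ_n}$. As $\Lambda$ is differentiable
at $\gamma_p$, Chernoff's bound shows that $Z_n/n\to\mu$ in probability under the
tilted law. Consequently,
\[
\P\bigl(Z_n>(\mu-\epsilon)n\bigr)\geq e^{-\gamma_p(\mu+\epsilon)n+o(n)} .
\]
Take $n_*=\lceil(1+b\zeta)m/(\mu-\epsilon)\rceil$ with $\epsilon$ and $\zeta$
small.
\end{proof}

\subsection{The number of climbs}

\begin{lemma}
\label{lem:count}
Let $\widehat F(n)$ be the maximal number of disjoint intervals in $(0,n]$ over
which a $(\G_n)$-adapted process rises by more than a given level. Suppose that,
for all $k$ and $n$, the probability given $\G_k$ that $(k,k+n]$ contains such an
interval is at most $\kappa n$. Then, for every $\lambda>0$,
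\[
\log\E e^{\lambda\widehat F(n)}\leq C_\lambda\kappa n,\qquad n\geq0,
\]
where $C_\lambda$ depends only on $\lambda$.
\end{lemma}

\begin{proof}
Put $n_0:=\lfloor e^{-\lambda}/(2\kappa)\rfloor$. If $n_0=0$, use
$\widehat F(n)\leq n$. Otherwise, select the intervals greedily by their right
endpoints, which are stopping times. Given $\G_k$, the interval $(k,k+n]$ contains
$s$ disjoint ones with probability at most $(\kappa n)^s$. For $n\leq n_0$, the
conditional exponential moment of their number is thus at most
$1+2e^\lambda\kappa n\leq2$. For $n>n_0$, cut $(0,n]$ into
$\lceil n/n_0\rceil\leq8e^\lambda\kappa n$ pieces of length at most $n_0$. At most
one selected interval crosses each cut, so each piece contributes a factor of at
most $2e^\lambda$.
\end{proof}

\begin{proposition}
\label{prop:yield}
Fix $\lambda>0$. For large $m$, the following hold for all integers $n\geq0$.
\begin{enumerate}
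\item If $b>1$ and $\theta\in(0,\gamma)$ is fixed, then
$\log\E e^{\lambda F^\circ(n)}\leq ne^{-\theta m}$.
\item If $b>1$ and $\theta\in(0,\gamma_p)$ is fixed, then
$\log\E e^{\lambda F(n)}\leq ne^{-\theta m}$.
\item If $b=1$, then $F(n)\leq T_{1/m}+1+\widehat F(n)$, where $\widehat F$ is
nondecreasing, is determined by $(U_i)$, and satisfies
$\log\E e^{\lambda\widehat F(n)}\leq Cn/m^2$.
\item If $b=1$, then $\log\E e^{\lambda F(n)}\leq Cnm^{-1/H}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\widehat Z$ be the random walk whose $n$-th step is $1$ if
$U_n\leq(1+\delta)/2$ and $-b$ otherwise, and let $\widehat F$ count its disjoint
climbs. After time $T=T_\delta$, its steps dominate those of $Z$. Among disjoint
climbs of $Z$, at most $T/m+1$ begin before $T$. Hence
\begin{equation}
F(n)\leq T/m+1+\widehat F(n).
\label{eq:dom}
\end{equation}

(i) Fix $\theta'\in(\theta,\gamma)$. Choose $\delta$ so small that
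$e^{\theta'\widehat Z_n}$ is a supermartingale and
$\nu:=\frac{b-1}2-\frac{1+b}2\delta>0$. By the maximal inequality, a climb of
$\widehat Z$ begins at a given index with conditional probability at most
$e^{-\theta'm}$. So Lemma~\ref{lem:count} applies with $\kappa=e^{-\theta'm}$. If
$k<T\leq\nu m^2/b$ and $n>m^2$, then $Z_n-Z_k\leq-\nu n+bT\leq0$. Therefore
\[
F^\circ(n)\leq\widehat F(n)+(T/m+1)\mathbf 1_{\{T>\nu m^2/b\}} .
\]
By \eqref{eq:T}, the exponential moment of order $2\lambda$ of the last term is at
most $1+Ce^{-cm^2}$. The Cauchy--Schwarz inequality gives (i).

(ii) Fix $\theta<\theta_1<\theta_2<\gamma_p$. By
Proposition~\ref{prop:gamma}(ii),
\[
\P(F(m^2)\geq1)\leq Cm^4e^{-\theta_2m}.
\]
By \eqref{eq:T} and \eqref{eq:dom}, with $\delta$ as in (i), each exponential
moment of $F(m^2)$ stays bounded as $m\to\infty$. H\"older's inequality gives
$\E e^{2\lambda F(m^2)}\leq1+e^{-\theta_1m}$. Now use
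$F(n)\leq F(m^2)+F^\circ(n)$, part (i) and the Cauchy--Schwarz inequality.

(iii) Take $\delta=1/m$. If $n\leq m^2/2$, a climb of $\widehat Z$ in $(k,k+n]$
forces the martingale $\widehat Z_i-i/m$ to rise by more than $m/2$. By
Kolmogorov's inequality this has probability at most $16n/m^2$. For larger $n$
this bound is trivial. Apply Lemma~\ref{lem:count} and \eqref{eq:dom}.

(iv) In the Doob decomposition of $W$, the martingale part has conditional
variances at most $1$. The predictable part has total variation at most
$V_n:=\sum_{k\leq n}|\bar W_k|$ on $(0,n]$. During a climb, one of the two parts
rises by more than $m/2$. The martingale part is handled as in (iii), so it
suffices to prove the bound for $\lfloor2V_n/m\rfloor$, for every $\lambda$.

Write $V_n=\sum_{k\leq n}k^{H-1}(|W_k|/k^H)$, where the weights $k^{H-1}$ have sum
at most $2n^H$. Jensen's inequality and Lemma~\ref{lem:mgf} give
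$\E e^{hV_n}\leq2\exp(Cnh^{1/H})$. If $n\geq m^{1/H}$, take $h=2\lambda/m$. If
$1\leq n<m^{1/H}$, take $h=4\lambda n^{-H}\geq4\lambda/m$. Then
\[
\E e^{\lambda\lfloor2V_n/m\rfloor}-1
\leq\E\bigl[e^{hV_n/2};V_n\geq m/2\bigr]
\leq Ce^{-\lambda m/n^H}\leq Cnm^{-1/H}.\qedhere
\]
\end{proof}

\section{Extinction}
\label{sec:extinction}

From now on $R$ is large, and $p\neq3/4$ whenever $b=1$. Partition the neurons
into the cubes
\[
B_x:=Lx+\{0,\dots,L-1\}^d,\qquad x\in\Z^d,\qquad L:=\lfloor R/(4d)\rfloor .
\]
Then $cK\leq L^d\leq K$. If $\|x-y\|_\infty\leq1$, any two distinct neurons of
$B_x\cup B_y$ are neighbours. Put $D_0:=8d$ and $D:=(2D_0+1)^d$, and write
$x\sim y$ if $\|x-y\|_\infty\leq D_0$. All inputs to $B_x$ come from cubes $B_y$
with $y\sim x$. Define
\[
(\mathbf Pf)_x:=\frac1D\sum_{y\sim x}f_y,\qquad
\mathbf G:=\sum_{k\geq0}2^{-k}\mathbf P^k .
\]
The matrix $\mathbf G$ is symmetric, with row sums $2$. Let $\Sigma_x(t)$ be the
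number of spikes in $B_x$ up to time $t$.

A nondecreasing function $G:\mathbb N_0\to\mathbb N_0$, determined by $(U_i)$, is
called \emph{subcritical} if $\log\E e^{4DG(n)}\leq n/K$ for all $n$.

\begin{lemma}
\label{lem:apriori}
Let $G$ be nondecreasing and determined by $(U_i)$, and put
\[
Y_x:=\sup_{n\geq0}\Bigl(\sum_{j\in B_x}G^j(n)-\frac n{2D}\Bigr)\geq0 .
\]
The variables $Y_x$ are independent and identically distributed. If $G$ is
subcritical, then $\E e^{4DY_x}\leq2$. If
$\Sigma_x(t)\leq s_x+\sum_{j\in B_x}G^j(N^j_t)$ for all $x$, with $s_x\geq0$, then
\begin{equation}
\Sigma(t)\leq s+Y+\tfrac12\mathbf P\Sigma(t)
\qquad\text{and}\qquad
\Sigma(t)\leq\mathbf G(s+Y).
\label{eq:apriori}
\end{equation}
\end{lemma}

\begin{proof}
The variables $Y_x$ depend on disjoint sets of neurons. For subcritical $G$,
$\E e^{4DY_x}\leq\sum_{n\geq0}e^{n-2n}\leq2$. For $j\in B_x$ we have
$N^j_t\leq D(\mathbf P\Sigma(t))_x$, which gives the first inequality. The second
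follows by iteration, because $\Sigma(t)$ is bounded.
\end{proof}

\begin{theorem}
\label{thm:extinction}
Let $d\geq1$ and $a\geq0$. There is $c>0$ such that the following hold for all
sufficiently large $R$.
\begin{enumerate}
\item Suppose that $b>1$ and $w\leq J/\log K$ for a fixed $J<\gamma_p$, or that
$b=1$ and $w\leq cK^{-H}$. Then the network dies out.
\item Suppose that $b>1$ and $w\leq J/\log K$ for a fixed $J<\gamma$, or that
$b=1$ and $w\leq cK^{-1/2}$. Then $\sup_j\E\sigma_j<\infty$ for every $X_0$. If in
addition $d=1$, the network dies out.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:climbs}, the inequalities \eqref{eq:apriori} hold with $G=F$ and
with $s_x$ the number of seeds in $B_x$.

(i) By Proposition~\ref{prop:yield}(ii) with $\theta\in(J,\gamma_p)$, or by
Proposition~\ref{prop:yield}(iv), $F$ is subcritical. Fix a finite
$\sim$-connected set $\Gamma_0$ that contains $0$ and the support of $s$. The set
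$\Gamma_t:=\Gamma_0\cup\{x:\Sigma_x(t)>0\}$ is $\sim$-connected. Summing the first
inequality of \eqref{eq:apriori} over $\Gamma_t$ gives
\begin{equation}
|\Gamma_t|-|\Gamma_0|\leq\sum_x\Sigma_x(t)\leq2\sum_xs_x+2\sum_{x\in\Gamma_t}Y_x .
\label{eq:animal}
\end{equation}
At most $D^{2n}$ connected sets $\Gamma$ of size $n$ contain $0$. Each satisfies
$\sum_\Gamma Y_x\geq n/4$ with probability at most $(2e^{-D})^n$. Since
$2D^2e^{-D}<1$, almost surely only finitely many of them do so. By
\eqref{eq:animal}, first $|\Gamma_t|$ and then $\sum_x\Sigma_x(t)$ stay bounded as
$t\to\infty$.

(ii) If $b>1$, then $F\leq m+F^\circ$, and $F^\circ$ is subcritical by
Proposition~\ref{prop:yield}(i). If $b=1$, we use
Proposition~\ref{prop:yield}(iii). In both cases $F$ is bounded by an integrable
random variable plus a subcritical function. Hence $\E Y_0<\infty$, and
\eqref{eq:apriori} gives $\sup_x\E\Sigma_x(\infty)<\infty$.

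Let $d=1$. For $p\leq1/2$ the remaining claim is contained in (i), so assume
$p>1/2$. At all times, a neuron $j\in B_y$ satisfies
\[
N^j_t\leq\bar N_y:=2D\max_xs_x+D(\mathbf P\mathbf GY)_y<\infty .
\]
Say that there is a \emph{wall} at $x$ if both of the following events occur:
\begin{itemize}
\item $\bar N_y\leq n_0$ for all $y\sim x$;
\item the first $n_0$ signs of every neuron in $\bigcup_{y\sim x}B_y$ are $-1$.
\end{itemize}
For large $n_0$ each event has positive probability. Both are increasing in the
variables $U^j_n$. By Harris's inequality \cite{Harris}, a wall has positive
probability. By ergodicity, there are almost surely walls on both sides of all the
seeds. The neurons of such a wall receive only inhibitory inputs and never spike.
A wall is wider than $R$, so no input passes it. Thus finitely many neurons spike,
and each does so finitely often.
\end{proof}

\section{Persistence}
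\label{sec:persistence}

In this section we only assume $w\geq1/m$, where now
\[
m:=\frac{\log K}J\quad\text{if }b>1,\qquad\quad m:=c_*\sqrt K\quad\text{if }b=1 .
\]
Here $J>\gamma$ is fixed and $c_*$ will be chosen small. For $b>1$ we also fix
$\theta'\in(\gamma,J)$.

Given parameters $\ell,\rho,A$, consider a word of $\ell$ signs and the
corresponding steps $z_1,\dots,z_\ell\in\{1,-b\}$. The word is \emph{favourable}
if
\[
\sum_{i=1}^\ell z_i\geq(1+2\rho)m
\qquad\text{and}\qquad
\sum_{i=k}^\ell z_i\geq-Am\quad\text{for all }k\leq\ell .
\]
This is an increasing property of the signs. Given further parameters
$\delta,\pi,n_0$, let
\[
\mathcal A_k:=\{\alpha\bar W_i\geq-\delta\text{ for all }i\geq k\}.
\]
A neuron is \emph{ready} at count $N$ if
$\P(\mathcal A_{N\vee n_0}\mid\G_N)\geq\pi$. Let $\chi$ be the least $n\geq0$ such
that it is ready at all counts $N\geq n$, and put $n_1:=n_0+\ell$.

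\begin{lemma}
\label{lem:ready}
For large $m$ the parameters can be chosen, with $\rho,A,\pi$ independent of $m$
and $m^2\leq n_1\leq Cm^2$, so that the following hold.
\begin{enumerate}
\item If a neuron is ready at count $N$ and $n\geq N+n_1$, then, given $\G_N$, the
word $(\eps_{n-\ell+1},\dots,\eps_n)$ is favourable with probability at least
$\pi_1$. Here $\pi_1=ce^{-\theta'm}$ if $b>1$, and $\pi_1=c$ if $b=1$.
\item $\P(\chi=0)\geq2c_1$ for a constant $c_1>0$, and $\E\chi^2\leq Cm^C$.
\end{enumerate}
The constants do not depend on $c_*$.
\end{lemma}

\begin{proof}
Define independent signs by $\check\eps_i=+1$ if and only if
$U_i\leq\frac12-\delta$. We have $\eps_i\geq\check\eps_i$ whenever
$\alpha\bar W_{i-1}\geq-2\delta$. Let $\mathcal E$ be the event that
$(\check\eps_{n-\ell+1},\dots,\check\eps_n)$ is favourable, and let
$\pi_0:=\P(\mathcal E)$. In each of three cases we prove (i) together with
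\begin{equation}
\P(\mathcal A_{n_0})\geq\pi+c .
\label{eq:A}
\end{equation}

\emph{Case $b>1$.} Apply Proposition~\ref{prop:gamma}(iii) to fair signs, with
$\theta\in(\gamma,\theta')$. Take $\ell=n_*$, $\rho=b\zeta/2$ and a constant
$A\geq b\ell/m$. For a small fixed $\delta$,
\[
\pi_0\geq(1-2\delta)^\ell e^{-\theta m}\geq e^{-\theta'm}.
\]
Let $\pi=1/2$ and $n_0=\lceil m^2\rceil$. Then \eqref{eq:A} follows from
\eqref{eq:T}. Readiness gives $\alpha\bar W_{n-\ell}\geq-\delta$ with conditional
probability at least $\pi$. As $\ell\leq\delta n_0$, this implies
$\alpha\bar W_i\geq-2\delta$ for $n-\ell\leq i\leq n$. The event $\mathcal E$ is
independent of $\G_{n-\ell}$, so (i) holds with $\pi_1=\pi e^{-\theta'm}$.

For $b=1$, take $\delta=1/m$, $\ell=\lceil m^2\rceil$ and $\rho=A=1$. After
rescaling, the walk with steps $\check\eps_i$ converges to a Brownian motion with
drift $-2$. Hence $\pi_0\geq c_2$ for a constant $c_2>0$. It suffices to bound
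$\P(\mathcal E\cap\mathcal A_{N\vee n_0}\mid\G_N)$ from below.

\emph{Case $b=1$, $p<3/4$.} With $\pi=1-c_2/2$, this probability is at least
$c_2/2$. From $\E[W_{n+1}^2\mid\G_n]=(1+2\alpha/n)W_n^2+1$ we see that
$\bar W_n^2+1/n$ is a supermartingale. By Lemma~\ref{lem:mgf} its mean is at most
$C/n$. The maximal inequality gives $\P(\mathcal A_{n_0}^c)\leq Cm^2/n_0$. Thus
\eqref{eq:A} holds if $n_0$ is a large constant multiple of $m^2$.

\emph{Case $b=1$, $p>3/4$.} It is known that $W_n/n^\alpha$ converges almost surely
to a nondegenerate limit $W_\infty$ \cite{Bercu,CGS}. By symmetry,
$\P(W_\infty>0)>0$. Take $\pi=\frac13\P(W_\infty>0)$ and $n_0=\lceil m^2\rceil$.
Then \eqref{eq:A} holds for large $m$. Both $\mathcal E$ and
$\mathcal A_{N\vee n_0}$ are decreasing in $(U_i)_{i>N}$, so Harris's inequality
gives the lower bound $\pi c_2$.

To prove (ii), stop at the first count at which the neuron is not ready. The
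conditional probability of $\mathcal A_{n_0}$ is then less than $\pi$. Hence
$\P(\mathcal A_{n_0})\leq\pi+\P(\chi=0)$, and \eqref{eq:A} gives the first claim.
By Markov's inequality, the neuron is not ready at count $N$ with probability at
most $\P(T_\delta>N)/(1-\pi)$. Multiplying by $(N+1)^2$, summing and using
\eqref{eq:T} gives the second claim.
\end{proof}

Fix $\tau\in(0,1]$ with $e^{-2a\tau}(1+2\rho)-2a\tau A\geq1+\rho$, and put
$I_k:=(k\tau,(k+1)\tau]$. We use only the cubes $B_x:=B_{(x,0,\dots,0)}$ with
$x\geq0$, and the \emph{sites} $(x,k)\in\mathbb N_0^2$ with $x+k$ even. The
\emph{parents} of $(x,k)$ are the sites among $(x\pm1,k-1)$.

A site $(x,k)$ is \emph{active} if $B_x$ emits at least $n_1$ spikes during $I_k$.
An inactive site with an active parent is an \emph{error}. An error $(x,k)$ is a
\emph{failure} if at least $c_1L^d$ neurons of $B_x$ are ready at time
$(k-1)\tau$. Put
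\[
\mu:=c_1L^d\,e^{-\bar\phi\tau}(1-e^{-\bar\phi\tau})\,\pi_1\,\phi(1+\rho)/\bar\phi .
\]
If $b>1$, then $\mu\geq cK^{1-\theta'/J}$. If $b=1$, then $\mu\geq cK$, while
$n_1\leq Cc_*^2K$. We fix $c_*$ so small that $\mu\geq2n_1$ for large $R$ in both
cases.

\begin{lemma}
\label{lem:failures}
For every finite set $\Gamma$ of sites, the probability that all sites of $\Gamma$
are failures is at most $e^{-\mu|\Gamma|/16}$.
\end{lemma}

\begin{proof}
Suppose first that all sites of $\Gamma$ have the same level $k\geq1$, and
condition on $\mathcal F_t$, where $t=(k-1)\tau$. We may assume that each cube
concerned has at least $c_1L^d$ ready neurons. A ready neuron performs a
\emph{trial} if its first ring after $t$ lies in $I_k$. These events are
independent and have probability $e^{-\bar\phi\tau}(1-e^{-\bar\phi\tau})$.

Condition also on all ring times, and consider a trial of neuron $j$ at time $s$.
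This neuron cannot spike during $(t,s)$. Hence the signs it has received since $t$
have influenced neither the other neurons nor its own input times. Given
everything else before $s$, these signs still have their conditional law given
$\mathcal F_t$.

If a parent is active, then $j$ has received at least $n_1$ inputs since $t$. By
Lemma~\ref{lem:ready}(i), its last $\ell$ signs are favourable with probability at
least $\pi_1$. In that case, denote their arrival times by $t_1<\dots<t_\ell$. The
factors $e^{-a(s-t_i)}$ are nondecreasing and lie in $[e^{-2a\tau},1]$. Summation
by parts gives
\[
X^j_{s-}\geq w\sum_{i=1}^\ell z_ie^{-a(s-t_i)}
\geq wm\bigl(e^{-2a\tau}(1+2\rho)-2a\tau A\bigr)\geq1+\rho .
\]
So the trial produces a spike with conditional probability at least
$\pi_1\phi(1+\rho)/\bar\phi$.

Count a trial as a success if it produces a spike or if its site has no active
parent. Examining the trials in chronological order, we find that the numbers of
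successes in the cubes dominate independent binomial variables with means at least
$\mu\geq2n_1$. By Chernoff's bound, all sites of $\Gamma$ are failures with
conditional probability at most $e^{-\mu|\Gamma|/8}$.

Failures at level $k$ are $\mathcal F_{(k+1)\tau}$-measurable, so these bounds
multiply over levels of equal parity. One parity contains at least half of a
general set $\Gamma$.
\end{proof}

\begin{theorem}
\label{thm:persistence}
Let $d\geq1$ and $a\geq0$. Suppose that $b>1$ and $w\geq J/\log K$ for a fixed
$J>\gamma$, or that $b=1$ and $w\geq CK^{-1/2}$ for a sufficiently large constant
$C$. Then the network persists for all sufficiently large $R$.
\end{theorem}

\begin{proof}
Give all neurons of $B_0$ the initial potential $x_0$. Their inputs during $I_0$
are bounded by the number of nearby rings. So, for large $x_0$, with probability at
least $9/10$ each of them stays above $1+\rho$ in $I_0$ until it spikes. The number
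of them that have a ring in $I_0$ with mark at most $\phi(1+\rho)/\bar\phi$ is
binomial, with mean at least $\mu$. Thus $(0,0)$ is active with probability at
least $4/5$.

We next bound the errors that are not failures. Put
$\beta_x:=\max_{j\in B_x}\chi^j$ if fewer than $c_1L^d$ neurons of $B_x$ have
$\chi^j=0$, and $\beta_x:=0$ otherwise. At an error $(x,k)$, every neuron of $B_x$
receives an input during $I_{k-1}$. Hence, at the $i$-th error of column $x$, all
counters in $B_x$ are at least $i-1$ at time $(k-1)\tau$. It follows that at most
$\beta_x$ errors of this column are not failures. The $\beta_x$ are independent and
identically distributed. By Lemma~\ref{lem:ready}(ii) and the Cauchy--Schwarz
inequality, $\E\beta_0\leq CK^Ce^{-cK}$. By the maximal ergodic inequality, with
probability at least $1-16\E\beta_0$,
\begin{equation}
\sum_{x=0}^n\beta_x\leq n/8\qquad\text{for all }n\geq1 .
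\label{eq:budget}
\end{equation}

We conclude by a contour argument, as in \cite{Durrett}. Assume that $(0,0)$ is
active and that \eqref{eq:budget} holds. Call a site \emph{wet} if it is reached
from $(0,0)$ by a path of active sites, each a parent of the next. Suppose that
column $0$ has a highest wet site $(0,k_0)$.

Tile the plane by the closed $\ell^1$-balls of radius $1$ centred at the integer
points $(x,k)$ with $x+k$ even. Orient each side that separates a wet tile from
another kind of tile so that the wet tile is on its right. At each vertex the
numbers of incoming and outgoing sides agree. Follow oriented sides from the vertex
$(0,k_0+1)$, without repetition. The only incoming side at this vertex comes from
the left, so the trail does not stop while it remains in $\{x\geq0\}$.

The trail can leave this half-plane only at a vertex $(0,k-1)$ with $(0,k)$ wet. It
cannot cross the polygonal line that joins the centres of a wet path from $(0,0)$
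to $(0,k_0)$. Hence it can leave only at $(0,-1)$, and its first $n:=k_0+2$ steps
lie in $\{x\geq0\}$. At least $n/2$ of these steps go to the right. Such a step has
a wet tile below it and an error above it. A tile has two lower sides, so the trail
borders at least $n/4$ errors, all in columns $0,\dots,n$. By \eqref{eq:budget}, at
least $n/8$ of them are failures.

For each $n$ there are at most $4^n$ trails and $2^n$ choices of these failures. By
Lemma~\ref{lem:failures}, the event just described has probability at most
$\sum_{n\geq2}8^ne^{-\mu n/128}$, which tends to zero. Thus, with probability at
least $1/2$, column $0$ has infinitely many active sites. Some neuron of $B_0$ then
spikes infinitely often.
\end{proof}

\section{Propagation without persistence}
\label{sec:propagation}

We return to $m=1/w$ and assume $a=0$ and $d\geq2$. If there are finitely many
spikes, then almost surely all final potentials are at most $1$, since otherwise a
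further spike would occur. A neuron that has never spiked has potential at least
$wZ^j_{N^j}$. For a function $\sigma\geq0$ on the neurons, write
$N_\sigma(j):=\sum_{k:|k-j|\leq R}\sigma_k$. Then, almost surely on
$\{\sum_k\sigma_k<\infty\}$, the spike counts satisfy
\begin{equation}
\sigma_j=0\quad\Longrightarrow\quad Z^j_{N_\sigma(j)}\leq m .
\label{eq:stable}
\end{equation}
We shall show that, for typical signs, this is impossible once suitable seeds have
spiked.

Until Theorem~\ref{thm:propagation}, let $b>1$, $p>1/2$ and $w=J/\log K$, with
$J\in(\gamma_p,\gamma)$ fixed. Put
\[
\eta:=1-\frac{\gamma_p}J,\quad
\epsilon:=\min\Bigl\{\frac\eta{12},\frac{1-\eta}{d+3}\Bigr\},\quad
r:=RK^{-(\eta+2\epsilon)/d},\quad h:=\lfloor rK^{-\epsilon}\rfloor .
\]
Then $h\to\infty$ and $r/R\to0$. Take $\zeta$ and $n_*$ from
Proposition~\ref{prop:gamma}(iii) with $\theta=\gamma_p+\epsilon J$, and set
$\Delta:=\zeta m$. Call neuron $j$ \emph{excitable} if $Z^j_{n_*}>m+b\Delta$.
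Neurons are excitable independently, with probability at least
$K^{\eta-1-\epsilon}$. An excitable neuron satisfies
\begin{equation}
Z^j_n>m\qquad\text{whenever }|n-n_*|\leq\Delta .
\label{eq:excitable}
\end{equation}

Let $Q_x$ be the union of the cubes $B_y$ with $\|y-x\|_\infty\leq1$. Let $Q_x^+$
be the set of neurons within distance $R$ of $Q_x$. A function
$\sigma:Q_x^+\to\mathbb N_0$ is an \emph{interface at $x$} if:
\begin{itemize}
\item its total mass is at most $m^3$;
\item every ball of radius $r$ centred in $Q_x^+$ has mass at most $\Delta$;
\item each of the sets $\{N_\sigma>n_*\}$ and $\{N_\sigma\leq n_*\}$ contains at
least $L^d/2$ points of $Q_x$.
\end{itemize}
For such a function, put
$\mathcal V_\sigma:=\{j\in Q_x:|N_\sigma(j)-n_*|\leq\Delta\}$.

\begin{lemma}
\label{lem:interface}
For large $R$, every interface satisfies
$|\mathcal V_\sigma|\geq cK^{1-\eta/2-2\epsilon}$.
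\end{lemma}

\begin{proof}
Choose two independent uniform points of $Q_x$. With probability at least $c$,
exactly one of them lies in $\{N_\sigma>n_*\}$. Change the first point into the
second, one coordinate at a time. For some coordinate, the change crosses between
the two sets with probability at least $c/d$. So at least $cR^{d-1}$ lines of $Q_x$
in that direction meet both sets. On each of these lines, select $h$ consecutive
points that meet both sets. The resulting segments are disjoint.

If $N_\sigma$ oscillates by at most $\Delta$ on a segment, the segment lies in
$\mathcal V_\sigma$. Otherwise, the points $k$ for which
$j\mapsto\mathbf 1_{\{|j-k|\leq R\}}$ is not constant on the segment have mass
greater than $\Delta$. Hence two of them, $k$ and $k'$, lie in the support of
$\sigma$ and satisfy $|k-k'|>r$. The segment is then contained in
\[
E(k,k'):=\bigl\{j\in\Z^d:\ \bigl||j-k|-R\bigr|\leq h,\ \
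\bigl||j-k'|-R\bigr|\leq h\bigr\}.
\]
On this set, $\bigl||j-k|^2-|j-k'|^2\bigr|\leq4Rh$. So it lies in a slab of width
$4Rh/r$ orthogonal to $k-k'$. For $d\geq2$, a slab of width $u$ cuts from the unit
sphere a set of surface measure at most $C\sqrt u$. Replace the points of
$E(k,k')$ by unit cubes and integrate over spheres centred at $k$. This gives
\[
|E(k,k')|\leq CR^{d-1}h\sqrt{h/r}\leq CR^{d-1}hK^{-\epsilon/2}.
\]
There are at most $m^6$ pairs $(k,k')$, and $m=\log K/J$. Therefore
\[
|\mathcal V_\sigma|\geq R^{d-1}h\bigl(c-Cm^6K^{-\epsilon/2}\bigr)
\geq cK^{1-(\eta+2\epsilon)/d-\epsilon},
\]
and the claim follows from $d\geq2$.
\end{proof}

Since $J<\gamma$, the function $F^\circ$ is subcritical. Let $Y$ be the field of
Lemma~\ref{lem:apriori} for $G=F^\circ$. Call $x\in\Z^d$ \emph{good} if:
\begin{enumerate}[label=\textnormal{(G\arabic*)}]
\item $\Xi_x:=\sum_{\|y-x\|_\infty\leq2D_0+1}(\mathbf GY)_y\leq m^2$;
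\item $\sum_{j:|j-k|\leq r}F^j(m^3)\leq\Delta-1$ for every $k\in Q_x^+$;
\item for every interface $\sigma$ at $x$, some excitable neuron
$j\in\mathcal V_\sigma$ has $\sigma_j=0$.
\end{enumerate}
These conditions depend only on the signs.

\begin{lemma}
\label{lem:good}
With probability tending to one as $R\to\infty$, the origin belongs to an infinite
nearest-neighbour cluster of good points.
\end{lemma}

\begin{proof}
Let $\Gamma\subset\Z^d$ be finite and put $D':=2(4D_0+3)^d$. We can write
$\sum_{x\in\Gamma}\Xi_x=\sum_ye_yY_y$, with deterministic weights
$0\leq e_y\leq D'$ of sum $D'|\Gamma|$. By Jensen's inequality and
Lemma~\ref{lem:apriori},
\[
\E\exp\Bigl(\frac{4D}{D'}\sum_{x\in\Gamma}\Xi_x\Bigr)
\leq\prod_y2^{e_y/D'}=2^{|\Gamma|}.
\]
So (G1) fails at every point of $\Gamma$ with probability at most
$(2e^{-cm^2})^{|\Gamma|}$.

For (G2), apply Proposition~\ref{prop:yield}(ii) with $\theta=\gamma_p-\epsilon J$
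and $\lambda=2J/\zeta$. A ball of radius $r$ has at most $CK^{1-\eta-2\epsilon}$
points. Hence the sum in (G2) has exponential moment of order $\lambda$ at most
$\exp(Cm^3K^{-\epsilon})\leq2$. It exceeds $\Delta-1$ with probability at most
$CK^{-2}$. Since $|Q_x^+|\leq CK$, condition (G2) fails with probability at most
$C/K$.

For (G3), fix an interface $\sigma$. Its support has at most $m^3$ points. By
Lemma~\ref{lem:interface}, the rest of $\mathcal V_\sigma$ contains no excitable
neuron with probability at most
\[
\exp\bigl(-cK^{1-\eta/2-2\epsilon}K^{\eta-1-\epsilon}\bigr)\leq\exp(-cK^{\eta/4}).
\]
There are at most $(CK)^{m^3}$ interfaces, so (G3) also fails with probability
tending to zero.

Conditions (G2) and (G3) have a range of dependence in $x$ that does not depend on
$R$. If no point of $\Gamma$ is good, then either (G1) fails on half of $\Gamma$,
or one of (G2) and (G3) fails at each point of half of $\Gamma$. This has
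probability at most $\epsilon_R^{|\Gamma|}$, where $\epsilon_R\to0$. Now restrict
to a coordinate plane. If the good cluster of the origin is finite, then either the
origin is not good, or it is surrounded by a circuit of points that are not good,
with diagonal steps allowed. This has probability at most
$\sum_{n\geq1}n(8\epsilon_R)^n$, which tends to zero.
\end{proof}

\begin{theorem}
\label{thm:propagation}
Let $a=0$ and $d\geq2$. The network survives for all sufficiently large $R$ in each
of the following cases:
\begin{enumerate}
\item $b>1$, $p>1/2$ and $w=J/\log K$, with $J\in(\gamma_p,\gamma)$ fixed;
\item $b=1$, $p>3/4$ and $w\geq CK^{-\alpha}$, with $C$ a sufficiently large
constant.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Place $n_*+1\leq m^2$ seeds in $B_0$, at mutual distances greater than $2r$.
This is possible because $L/r$ is at least a positive power of $K$. Give them
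potentials greater than $1+bw(n_*+1)$. Whatever the signs, the first $n_*+1$ spikes
are those of the seeds with positive conditional probability. By
Lemma~\ref{lem:good}, with positive probability all seeds spike and the origin lies
in an infinite good cluster. We show that there are then infinitely many spikes.

We first bound the spike counts. Call a spike \emph{early} if the counter of the
spiking neuron is at most $m^2$. When $j\in B_x$ emits an early spike, the other
neurons of $B_x$ have spiked at most $m^2$ times in total. By
Lemma~\ref{lem:climbs}, $j$ itself has spiked at most $m+1$ times. Thus $B_x$ emits
at most $2m^2$ early spikes. The remaining spikes, apart from the first spikes of
seeds, correspond to climbs counted by $F^\circ$. Lemma~\ref{lem:apriori}, with
$s_x=3m^2$, gives
\begin{equation}
\Sigma_x(\infty)\leq6m^2+(\mathbf GY)_x .
\label{eq:sparse}
\end{equation}

Suppose that the total number of spikes is finite, and let $\sigma$ be the spike
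counts. Call a cube \emph{high} if $N_\sigma>n_*$ at more than half of its points.
Since all seeds have spiked, $B_0$ is high. Let $x$ be good with $B_x$ high, and
suppose that an adjacent cube is not high.

By (G1) and \eqref{eq:sparse}, the mass of $\sigma$ in $Q_x^+$ is at most
$Cm^2\leq m^3$. The same bound holds for the final counter of every neuron of
$Q_x^+$. Hence $\sigma_j\leq F^j(m^3)$ on $Q_x^+$, with one additional spike for a
seed. A ball of radius $r$ contains at most one seed, so by (G2) its mass is at
most $\Delta$. Therefore the restriction of $\sigma$ to $Q_x^+$ is an interface. By
(G3) and \eqref{eq:excitable}, some neuron $j$ has $\sigma_j=0$ and
$Z^j_{N_\sigma(j)}>m$. This contradicts \eqref{eq:stable}.

Consequently all cubes of the infinite good cluster are high. This is impossible
with finitely many spikes.

(ii) Since $\P(W_\infty>0)>0$, there are $c_0>0$ and $n_0$ such that
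\[
\P\bigl(W_n\geq c_0n^\alpha\text{ for all }n\geq n_0\bigr)\geq2c_0 .
\]
Call a neuron with this property \emph{strong}, and call a cube \emph{open} if it
contains at least $c_0L^d$ strong neurons. Cubes are open independently, with
probability tending to one. Take all neurons of $B_0$ as seeds, with potentials
greater than $1+wL^d$. As before, with positive probability they all spike and
$B_0$ belongs to an infinite cluster of open cubes.

Suppose that there are finitely many spikes. If a cube emits at least $c_0L^d$
spikes, then every strong neuron $j$ of an adjacent cube satisfies
\[
wW^j_{N_\sigma(j)}\geq wc_0(c_0L^d)^\alpha>1,
\]
provided that $C$ is large. By \eqref{eq:stable}, all these neurons have spiked. By
induction every cube of the infinite cluster emits at least $c_0L^d$ spikes, which
is a contradiction.
\end{proof}

\section{The phase diagram}
\label{sec:diagram}

Define the critical amplitudes
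\begin{align*}
w_{\mathrm s}&:=\inf\{w>0:\text{the network survives}\},\\
w_{\mathrm p}&:=\inf\{w>0:\text{the network persists}\}.
\end{align*}
Clearly $w_{\mathrm s}\leq w_{\mathrm p}$. Say that the network is in the
\emph{intermediate phase} if it survives and $\sup_j\E\sigma_j<\infty$ for every
$X_0$. In this phase the activity can reach infinitely many neurons, but it leaves
every bounded region forever.

\begin{theorem}
\label{thm:inhibited}
Let $b>1$ and $p\in[0,1)$, and let $R\to\infty$.
\begin{enumerate}
\item For all $d\geq1$ and $a\geq0$, we have $w_{\mathrm p}\log K\to\gamma$ and
$\liminf w_{\mathrm s}\log K\geq\gamma_p$.
\item If $d=1$ or $p\leq1/2$, then $w_{\mathrm s}\log K\to\gamma$ for every
$a\geq0$.
\item If $d\geq2$, $p>1/2$ and $a=0$, then
$w_{\mathrm s}\log K\to\gamma_p<\gamma$. For each fixed $J\in(\gamma_p,\gamma)$ and
all large $R$, the network with $w=J/\log K$ is in the intermediate phase.
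\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds, and the finiteness of $\sup_j\E\sigma_j$, are given by
Theorem~\ref{thm:extinction}. The upper bounds follow from
Theorems~\ref{thm:persistence} and~\ref{thm:propagation}(i). The strict inequality
is Proposition~\ref{prop:gamma}(i).
\end{proof}

\begin{theorem}
\label{thm:balanced}
Let $b=1$ and $p\in[0,1)\setminus\{3/4\}$, and let $R\to\infty$.
\begin{enumerate}
\item For all $d\geq1$ and $a\geq0$, we have $w_{\mathrm p}\asymp K^{-1/2}$.
\item If $d=1$ or $p<3/4$, then $w_{\mathrm s}\asymp K^{-1/2}$ for every $a\geq0$.
\item If $d\geq2$, $p>3/4$ and $a=0$, then $w_{\mathrm s}\asymp K^{-(2p-1)}$. There
are constants $c,C$ such that, for large $R$, the network is in the intermediate
phase whenever
\[
CK^{-(2p-1)}\leq w\leq cK^{-1/2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Combine Theorems~\ref{thm:extinction}, \ref{thm:persistence}
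and~\ref{thm:propagation}(ii).
\end{proof}

\begin{remark}
For $p=2/3$, formula \eqref{eq:z} reduces to $z=(3x-y)/(2x^2)$. With $b=2$ one
finds $\gamma_{2/3}\approx0.21$, whereas
$\gamma=\log\frac{1+\sqrt5}2\approx0.48$. For $d\geq2$, $a=0$ and large $K$, this
amount of memory more than halves the amplitude needed for survival. For fixed
$p>1/2$ and $b\to\infty$, we have $\gamma\to\log2$ and $\gamma_p\to\log(1/p)$.
\end{remark}

\begin{remark}
The activity constructed in Theorem~\ref{thm:propagation}(i) is very sparse. By
\eqref{eq:sparse}, a cube containing of order $K$ neurons emits on average
$O(\log^2K)$ spikes over the whole life of the network.
\end{remark}

\begin{remark}
The proof of survival uses $a=0$ through \eqref{eq:stable}. With a leak, a front
that moves too slowly can age the neurons ahead of it without making them fire, and
our argument does not exclude this. We leave open whether the intermediate phase
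exists for $a>0$. We also do not treat $p=3/4$ in the balanced regime, and we do
not claim that survival or persistence is monotone in $w$ for fixed $R$.
\end{remark}

\end{document}
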